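# Incremental Principal Component Analysis for Low-Rank-Plus-Diagonal Gram Matrices and Its Memory Requirement

Claude

*Autonomous unpublished manuscript*

***Abstract*—Singular value decomposition (SVD) updating reproduces batch-mode principal component analysis (PCA) when the Gram matrix of $n$ samples in $\mathbb R^d$ is a positive semidefinite matrix of rank $k$ plus a multiple of the identity. This paper asks what happens when every sample has its own shift. We assume that the shifts arrive with the samples and lie in a known compact set $E$ of positive numbers, and that the $k$ leading eigenvalues lie in a known compact set $F$ above $E$. SVD updating can then fail completely. We propose a deterministic one-pass algorithm that attains error $\varepsilon$ in any sample order with $O(k\log(2k/\varepsilon))$ stored vectors, for fixed $E$ and $F$. We also prove a memory lower bound for all one-pass algorithms that fail with probability at most $1/(2n)$. For intervals $E$ and $F$, the least memory is**

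$$(1+o(1))\,\frac{kd\,\ln^2(1/\varepsilon)}{2h\ln 2}\ \text{ bits}$$

**where $h$ is an explicit conformal invariant of the two intervals. This holds as $\varepsilon\to0$, provided that $k(1+h^{-1}\ln(1/\varepsilon))\le n\le\varepsilon^{-o(1)}$ and $n=o(d)$. The shifts need not be supplied if the first $2k$ samples are nondegenerate, but they cannot be withheld in general.**

***Index Terms*—Cauchy matrix, error analysis, incremental PCA, low-rank-plus-shift structure, memory lower bound, Zolotarev numbers.**

## I. Introduction

IMAGE collections are often too large to be kept for retraining. Incremental PCA (IPCA) therefore retains a few vectors and revises them as the samples arrive. An IPCA method is judged by its memory and by its distance from batch-mode PCA.

In one important case nothing is lost. Let $X$ be the data matrix and $\Sigma=X^{\mathrm T}X$. Zha and Simon [2] showed that rank-$k$ SVD updating is exact under the *low-rank-plus-shift* structure

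$$\Sigma=\Omega+\sigma^2I,\qquad \Omega\succeq0,\quad \operatorname{rank}\Omega\le k.$$

This structure is studied further in [3], and it is the hypothesis of the exactness theorem of Zhao, Yuen, and Kwok [1]. It describes a $k$-dimensional signal plus mutually orthogonal noise vectors of *equal length*. Orthogonality is a natural idealization when the dimension is much larger than the number of samples. Equal length is a separate requirement, which images from two different cameras will usually violate.

We therefore ask: *if $\sigma^2I$ is replaced by a diagonal matrix, how much memory does one pass need in order to match batch-mode PCA?*

Related work falls into two categories. The first treats arbitrary data. The error bound of Frequent Directions [5] involves the sum of the discarded eigenvalues, which here grows linearly with $n$. Price and Xun [6] approximate the first principal component (PC) in nearly linear memory when $\lambda_1/\lambda_2$ is at least of order $\log n\log d$. They also show that, for any constant ratio, some constant accuracy requires $\Omega(d^2)$ bits. Randomly ordered streams are treated in [7]. None of these results gives high accuracy with small memory at a fixed spectral gap.

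The second category models unequal noise levels statistically, in batch mode [8] or on a stream [9]. Its goal is to estimate a population subspace, and it does not address the memory needed to reproduce the batch answer.

In this paper, we show that this memory is governed by one sequence of numbers: the pivots of Gaussian elimination on the kernel $1/(\mu-s)$, where $s$ is a shift and $\mu$ is a leading eigenvalue. Each elimination step adds $k$ stored vectors to our algorithm, and its pivot fixes their precision. The product of the same pivots is a determinant that bounds the memory of every other algorithm. The upper and lower bounds can thus be compared for arbitrary compact sets, and they give the leading constant for intervals. We also prove a converse to the low-rank-plus-shift condition for data of which only the spectrum is known.

Several ingredients are borrowed. The eigenvector formula for a low-rank modification of a diagonal matrix is classical [10], and its Cauchy structure is used for speed in [11]. Rational approximation is used to compress Lanczos bases in [12]. Probing a memory state by appending samples is the lower-bound method of [6] and [13]. The squared logarithm parallels the entropy of classes of analytic functions [14]. To our knowledge, the algorithm and the memory bounds are new.

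Section II reviews the model and the tools. The algorithm is given in Section III and analyzed in Section IV. Section V examines the limits of the model, and Section VI concludes.

## II. Brief Review on the Shift Structure and the Cauchy Kernel

### A. Data and Memory Model

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ with $k<n\le d$. We use noncentered PCA, as in [1, Sec. IV-C]. All matrix norms are spectral norms, and $0<\varepsilon<1$.

Let $E$ and $F$ be nonempty compact subsets of $(0,1]$, with the data scaled so that $\max F=1$. Put

$$a=\min E,\qquad b=\max E,\qquad g=\min F-b>0.$$

An input is *admissible* if

$$\Sigma=\Omega+D,\qquad \Omega\succeq0,\quad\operatorname{rank}\Omega\le k,\quad D=\operatorname{diag}(s_1,\dots,s_n) \tag{1}$$

with all $s_t\in E$, and if the $k$ largest eigenvalues of $\Sigma$ lie in $F$. By Weyl's inequality, the remaining eigenvalues are at most $b$.

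Let $U$ contain the $k$ leading left singular vectors of $X$, and let $P=UU^{\mathrm T}$. An algorithm returns an orthogonal projector $\hat P$ of rank $k$. Its error is $\|\hat P-P\|=\|(I-\hat P)U\|$.

A *one-pass algorithm with $S$ bits* has a state in $\{0,1\}^S$. At time $t$, the new state is any measurable function of the old state, $t$, $x_t$, $s_t$, and a random seed. The output depends on the final state and the seed. Let $M(\varepsilon)$ be the least $S$ for which some algorithm has error at most $\varepsilon$ with probability at least $1-1/(2n)$ on every admissible input.

To count vectors, we use a second model. A *subspace algorithm of size $\ell$* is deterministic and retains a subspace of dimension at most $\ell$, together with arbitrary side information. Each new subspace lies in the span of the old one and the new sample, and the range of $\hat P$ lies in the last one. SVD updating and Frequent Directions are of this type.

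### B. Elimination on the Cauchy Kernel

We apply Gaussian elimination with complete pivoting to a function, as in [15]. The resulting nodes are a variant of Bagby's points [16].

Start from $R_1(s,\mu)=1/(\mu-s)$. Let $(\theta_j,\mu_j)$ maximize $|R_j|$ on $E\times F$, and call the maximum the *pivot* $p_j$. Stop if $p_j=0$. Otherwise, set

$$\varphi_j(s)=\frac{R_j(s,\mu_j)}{R_j(\theta_j,\mu_j)},\qquad \psi_j(\mu)=R_j(\theta_j,\mu),\qquad R_{j+1}=R_j-\varphi_j\psi_j.$$

On $E\times F$, we then have

$$\frac1{\mu-s}=\sum_{j=1}^m\varphi_j(s)\psi_j(\mu)+R_{m+1}(s,\mu) \tag{2}$$

with $|\varphi_j|\le1$, $|\psi_j|\le p_j$, and $|R_{m+1}|\le p_{m+1}$. On the nodes, the process is ordinary elimination. Hence the Cauchy matrix $C_m=[1/(\mu_l-\theta_i)]_{i,l\le m}$ satisfies

$$|\det C_m|=p_1p_2\cdots p_m. \tag{3}$$

Induction on $j$ gives

$$R_{j+1}(s,\mu)=\frac1{\mu-s}\prod_{i=1}^j\frac{(s-\theta_i)(\mu-\mu_i)}{(s-\mu_i)(\mu-\theta_i)}. \tag{4}$$

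In particular, if $E$ has $q$ points and $F$ is infinite, exactly $q$ pivots are positive.

For $\tau>0$, define

$$\nu(\tau)=\min\{m\ge0:p_{m+1}\le\tau\},\qquad H(\tau)=\sum_{j=1}^{\nu(\tau)}\log_2\frac{p_j}{\tau}.$$

### C. Zolotarev Numbers

For nondegenerate intervals $[a,b]$ and $[b+g,1]$, let $Z_j$ be the infimum of

$$\max_{[a,b]}|r|\Big/\min_{[b+g,1]}|r|$$

over rational functions $r$ whose numerator and denominator have degree at most $j$. Put

$$\kappa=\frac{(b+g-a)(1-b)}{g(1-a)}\le\frac1g,\qquad h=\frac{\pi\,\mathrm K(\kappa^{-1/2})}{\mathrm K(\sqrt{1-1/\kappa})}$$

where $\mathrm K$ is the complete elliptic integral of the first kind as a function of the modulus. We use the known bounds [17], [18]

$$e^{-hj}\le Z_j\le4e^{-hj},\qquad h\ge\frac{\pi^2}{\ln(16\kappa)},\qquad \sigma_{j+1}(C_m)\le Z_j\|C_m\|$$

where $\sigma_j$ is the $j$th largest singular value. Since $\|C_m\|\le m/g$, they imply

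$$\sigma_j(C_m)\le\frac{4m}g e^{-h(j-1)},\qquad p_1\cdots p_m\le\Big(\frac{4m}g\Big)^me^{-hm(m-1)/2}. \tag{5}$$

If $p_1,\dots,p_m>\tau$, then (5) gives $m\le1+(2/h)\ln(4m/(g\tau))$. Thus, for all $E$ and $F$ and all $\tau\le1$,

$$\nu(\tau)=O\Big(\log\frac2g\,\log\frac2{g\tau}\Big). \tag{6}$$

If either set is a single point, (6) holds because $p_2=0$. When $E$ and $F$ are themselves nondegenerate intervals, (4) and $\mu-s\le1$ also give

$$p_{j+1}\ge Z_j\ge e^{-hj}. \tag{7}$$

## III. Proposed IPCA Algorithm

Let $\Sigma v=\lambda v$ with $\lambda\in F$. By (1),

$$Xv=X(\lambda I-D)^{-1}\Omega v. \tag{8}$$

Thus, sample $x_t$ enters a PC with a factor $1/(\lambda-s_t)$. If all shifts are equal, this factor is common to all samples and disappears on normalization. Otherwise, the relative weights depend on $\lambda$, which is not known until the samples are gone. Expansion (2) separates the part of the weight that is known now from the part that is known later.

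We apply SVD updating to $\Sigma-D$ and let $m$ reweighted copies of the stored vectors undergo the same rotations.

*Algorithm 1—Variable-Shift IPCA:* Start with empty matrices $V,\Lambda,B,Y_1,\dots,Y_m$. For $t=1,\dots,n$, perform steps 1–3.

1) Record $s_t$ and form
$$N_t=\begin{bmatrix}\Lambda&B^{\mathrm T}x_t\\x_t^{\mathrm T}B&\|x_t\|^2-s_t\end{bmatrix}.$$
2) Let $G_t$ contain orthonormal eigenvectors for the $\min(t,k)$ largest eigenvalues of $N_t$.
3) Update
$$\Lambda\leftarrow G_t^{\mathrm T}N_tG_t,\qquad V\leftarrow\begin{bmatrix}V&0\\0&1\end{bmatrix}G_t,$$
$$B\leftarrow[B,\ x_t]G_t,\qquad Y_j\leftarrow[Y_j,\ \varphi_j(s_t)x_t]G_t\quad(1\le j\le m).$$

After the last sample, perform steps 4 and 5.

4) Compute the $k$ leading orthonormal eigenpairs $(\lambda_i,v_i)$ of $V\Lambda V^{\mathrm T}+D$.
5) Put $y_i=\Lambda V^{\mathrm T}v_i$ and $z_i=\sum_j\psi_j(\lambda_i)Y_jy_i$. Return the projector onto a $k$-dimensional space containing $z_1,\dots,z_k$.

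The state consists of $(m+1)k$ vectors of length $d$ and $O(nk)$ further numbers. An update takes $O((m+1)dk^2)$ operations.

## IV. Analysis of the Proposed Algorithm

We first bound the error, in exact arithmetic and with rounding. We then prove the lower bound and compare the two.

### A. Approximation Error

*Theorem 1:* On every admissible input, Algorithm 1 in exact arithmetic satisfies

$$\|\hat P-P\|\le\sqrt k\,p_{m+1}.$$

Thus $m=\nu(\varepsilon/\sqrt k)$ suffices for error $\varepsilon$, for every $n$ and every sample order.

*Proof:* Let $X_t$, $\Omega_t$, and $D_t$ denote the restrictions to the first $t$ samples. By step 3,

$$V^{\mathrm T}V=I,\qquad B=X_tV,\qquad Y_j=X_t\varphi_j(D_t)V.$$

We claim that $\Omega_t=V\Lambda V^{\mathrm T}$. Assume this at time $t-1$. The last column of $\Omega_t$ consists of $X_{t-1}^{\mathrm T}x_t$ and $\|x_t\|^2-s_t$. Since $\Omega_t\succeq0$, the vector $X_{t-1}^{\mathrm T}x_t$ lies in the range of $\Omega_{t-1}$, and hence in that of $V$. Therefore

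$$\Omega_t=(V\oplus1)N_t(V\oplus1)^{\mathrm T}.$$

It follows that $N_t\succeq0$ and $\operatorname{rank}N_t\le k$. Step 2 loses nothing, which proves the claim.

Step 4 thus produces exact eigenpairs of $\Sigma$. Moreover, $Vy_i=\Omega v_i=(\lambda_iI-D)v_i$, so $\|y_i\|\le\lambda_i$. By (2) and (8),

$$Xv_i-z_i=XR_{m+1}(D,\lambda_i)Vy_i.$$

Since $\|X\|\le1$ and $\lambda_i\le1$, the unit PC $Xv_i/\sqrt{\lambda_i}$ is within $p_{m+1}$ of $z_i/\sqrt{\lambda_i}$. Summing the squares over the $k$ columns completes the proof. ∎

*Theorem 2:* Let $\tau=(\varepsilon/6)\sqrt{g/k}$ and $m=\nu(\tau)$. A deterministic rounded version of Algorithm 1 has error at most $\varepsilon$ on every admissible input and uses at most

$$kd\Big[H(\tau)+m\log_2(5mn)+O\Big(\log\frac{n}{g\varepsilon}\Big)\Big]$$

bits, with an absolute implied constant. The conclusion remains valid if the equality in (1) is relaxed to $\|\Sigma-\Omega-D\|\le\eta$, where $\eta=g^2\tau^2/(1024n^3)$.

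The proof is given in the Appendix. The saving comes from storing $Y_j$ coarsely when $p_j$ is small.

### B. Lower Bound for All One-Pass Algorithms

*Lemma:* Let $W$ be uniformly distributed over the $d'\times w$ matrices with orthonormal columns, and let $C$ be a fixed invertible $w\times w$ matrix. Suppose that $W$ is encoded in $S$ bits from which, with probability at least $1/2$, all columns of $WC$ are recovered to within $\tau$. Then

$$S\ge(d'-w)\log_2\frac{|\det C|}{\tau^w}-1.$$

*Proof:* A ball of radius $\rho<1$ meets the unit sphere of $\mathbb R^{j+1}$ within a cap that is smaller than a hemisphere and has base radius $\rho$. This cap has area

$$\int_{y\in\mathbb R^j,\ \|y\|\le\rho}(1-\|y\|^2)^{-1/2}\,dy.$$

Rescaling $y$ shows that its normalized measure is at most $\rho^j$. For $\rho\ge1$, the same bound is trivial.

Write $C=QT$, with $Q$ orthogonal and $T$ upper triangular. Then $WQ$ is again uniformly distributed. Fix a string and the estimates decoded from it. Given the first $l-1$ columns of $WQ$, the $l$th column is uniform on a unit sphere of dimension at least $d'-w$. Accuracy of the $l$th estimate confines this column to a ball of radius $\tau/|T_{ll}|$. This has conditional probability at most $(\tau/|T_{ll}|)^{d'-w}$.

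Multiplying over $l$ and summing over the strings, we obtain

$$\tfrac12\le2^S\big(\tau^w/|\det C|\big)^{d'-w}.\qquad∎$$

*Theorem 3:* Let $m\ge1$ satisfy $p_m>0$ and $n\ge k(m+1)$, and let $d\ge n+k$. With $\tau=\varepsilon\sqrt{m/(ag^3)}$,

$$M(\varepsilon)\ge k(d-n-k)\sum_{j=1}^m\log_2\frac{p_j}\tau-1.$$

*Proof:* Fix orthonormal vectors $e_1,\dots,e_k,e'_1,\dots,e'_{n-km}$. Their orthogonal complement $\mathcal H$ has dimension $d'=d-n-k+km$. Let $\Pi$ be the projector onto $\mathcal H$. Draw a uniform orthonormal family $W=[w_{c,i}]$ in $\mathcal H$, with $c\le k$ and $i\le m$.

Put $\alpha^2=ag/m$. The first $km$ samples are

$$x_{c,i}=\frac{\alpha}{\sqrt{\theta_i}}\,e_c+\sqrt{\theta_i}\,w_{c,i}$$

with shifts $\theta_i$. For each $\mu\in F$, we construct a continuation that does not depend on $W$. Define $\beta\ge0$ by

$$\sum_{i=1}^m\frac{\alpha^2}{\theta_i(\mu-\theta_i)}+\frac{\beta^2}{\mu-a}=1. \tag{9}$$

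This is possible because the sum is at most $m\alpha^2/(ag)=1$. Append $\beta e_c+\sqrt a\,e'_c$ for $c\le k$, followed by $\sqrt a\,e'_c$ for $k<c\le n-km$. All appended samples have shift $a$.

Let $X_{(c)}$ consist of $x_{c,1},\dots,x_{c,m}$ and the $c$th appended sample. Different groups are orthogonal, and each has Gram matrix $ff^{\mathrm T}+D_0$, where

$$f=\Big(\frac\alpha{\sqrt{\theta_1}},\dots,\frac\alpha{\sqrt{\theta_m}},\beta\Big)^{\mathrm T},\qquad D_0=\operatorname{diag}(\theta_1,\dots,\theta_m,a).$$

Put $v=(\mu I-D_0)^{-1}f$. Equation (9) says that $f^{\mathrm T}v=1$. Hence $v$ is an eigenvector with eigenvalue $\mu$, and $\|v\|^2\le1/g$. The other eigenvalues of the group are at most $b$. The input is therefore admissible, with all $k$ leading eigenvalues equal to $\mu$.

The PCs are the vectors $X_{(c)}v/(\sqrt\mu\|v\|)$, and $e_c^{\mathrm T}X_{(c)}v=1$. Consequently,

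$$\Pi Pe_c=\frac{\alpha}{\mu\|v\|^2}\sum_{i=1}^m\frac{w_{c,i}}{\mu-\theta_i}. \tag{10}$$

The scalar in front is independent of $W$ and is at least $\alpha g$. An output with error at most $\varepsilon$ thus determines the sum in (10) to within $\varepsilon/(\alpha g)=\tau$.

Now take the memory state after the first $km$ samples, and run it separately on the continuations for $\mu_1,\dots,\mu_m$. All $m$ runs succeed with probability at least $1-m/(2n)\ge1/2$. Fix a seed for which this holds over the choice of $W$. The state then yields estimates of all columns of $W(I_k\otimes C_m)$. The lemma, with $w=km$, and (3) complete the proof. ∎

### C. Memory Complexity

For arbitrary compact sets, the two bounds involve the same function $H$.

*Corollary 1:* Let $A=30n^3(ag^3)^{-1/2}$. If $n\ge k(\nu(\varepsilon/A)+1)$ and $d\ge n+k$, then

$$k(d-n-k)H(A\varepsilon)-1\le M(\varepsilon)\le kd\big[H(\varepsilon/A)+O(\log(A/\varepsilon))\big].$$

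*Proof:* For the lower bound, apply Theorem 3 with $m=\nu(A\varepsilon)$, the case $m=0$ being trivial. In Theorem 2, we have $m\le\nu(\varepsilon/A)\le n$ and $\tau/(5mn)\ge\varepsilon/A$. Hence $H(\tau)+m\log_2(5mn)\le H(\varepsilon/A)$. ∎

For intervals, the leading constants can be evaluated.

*Corollary 2:* Let $E$ and $F$ be fixed nondegenerate intervals, and let $L=\ln(1/\varepsilon)\to\infty$. Assume that $n\ge k(L/h+1)$ and $d\ge n+k$.

1) With implied constants depending only on $E$ and $F$,
$$M(\varepsilon)\ln2\ge k(d-n-k)\Big[\frac{L^2}{2h}-O(L\ln L)\Big]-1,$$
$$M(\varepsilon)\ln2\le kd\Big[\frac{L^2}{2h}+O\big((L+\ln n)\ln n\big)\Big].$$
In particular, if $n=o(d)$ and $\ln n=o(L)$, then
$$M(\varepsilon)=(1+o(1))\frac{kdL^2}{2h\ln2}.$$
2) For fixed $k$, the least size of a subspace algorithm with error at most $\varepsilon$ on all admissible inputs is $kL/h+O(\sqrt{L\ln L})$, uniformly in $n$ and $d$. Algorithm 1 attains this bound.

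*Proof:* 1) Take $m=\lfloor L/h\rfloor$ in Theorem 3. By (7),

$$\sum_{j\le m}\ln\frac{p_j}\tau\ge m\big(L-O(\ln L)\big)-\frac{hm(m-1)}2=\frac{L^2}{2h}-O(L\ln L).$$

In Theorem 2, put $L'=\ln(1/\tau)=L+O(\ln n)$. By (6), $m=O(L')$, and $n\ge L/h$ gives $\ln m=O(\ln n)$. By (5),

$$H(\tau)\ln2\le mL'-\frac{hm(m-1)}2+m\ln\frac{4m}g\le\frac{L'^2}{2h}+O(L'\ln n).$$

The other terms in Theorem 2 are also $O(L'\ln n)$.

2) Let $\tau=\varepsilon/\sqrt k$, $m=\nu(\tau)$, and $j=\lceil h^{-1}\ln(1/\tau)\rceil$. If $m>j$, then (7) and the definition of $\nu$ give

$$p_1\cdots p_m\ge e^{-hj(j-1)/2}\,e^{-hj(m-j)}.$$

Comparison with (5) yields $h(m-j)(m-j-1)/2\le m\ln(4m/g)$. As $m=O(L)$, we get $m\le L/h+O(\sqrt{L\ln L})$. Theorem 1 gives the upper bound.

For the lower bound, use the inputs of Theorem 3 with $m=\lfloor L/h\rfloor$, any fixed $W$, and the $\tau$ of that theorem. The appended samples are orthogonal to $\mathcal H$. For an algorithm of size $\ell$, all vectors $\Pi\hat Pe_c$ from all continuations therefore lie in one space of dimension at most $\ell$. By (10), $W(I_k\otimes C_m)$ is within $\tau\sqrt{km}$ of a matrix of rank at most $\ell$.

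If $j=\lfloor\ell/k\rfloor<m$, it follows that $\sigma_{j+1}(C_m)\le\tau\sqrt{km}=O(m)e^{-hm}$. Using (3), (5), and (7), we obtain

$$e^{-hm(m-1)/2}\le|\det C_m|\le e^{O(L\ln L)}\,e^{-hj(j-1)/2}\,e^{-hm(m-j)}.$$

Hence $(m-j)(m-j+1)=O(L\ln L)$, completing the proof. ∎

### D. Remarks

*1) Finitely Many Shifts:* Suppose that $E$ has $q$ points and $F$ is a nondegenerate interval. Then $p_{q+1}=0$, so Algorithm 1 with $m=q$ is exact. The matrix $[\varphi_j(\theta_i)]$ is unit triangular, so $B$ is a fixed linear combination of $Y_1,\dots,Y_q$. Thus $qk$ stored vectors suffice. Conversely, for fixed $n\ge k(q+1)$ and $d>n+k$, Theorem 3 requires $(q-o(1))k(d-n-k)\log_2(1/\varepsilon)$ bits as $\varepsilon\to0$. The low-rank-plus-shift structure is the case $q=1$.

*2) Unknown Shifts:* Let $\mathcal I=\{1,\dots,k\}$ and $\mathcal J=\{k+1,\dots,2k\}$, and assume that $\Sigma_{\mathcal I\mathcal J}$ is nonsingular. This holds for generic $\Omega$ of rank $k$. For $t>2k$, the submatrix of $\Omega$ with rows $\mathcal I\cup\{t\}$ and columns $\mathcal J\cup\{t\}$ is singular. As in factor analysis [19], this gives

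$$s_t=\|x_t\|^2-\Sigma_{t\mathcal J}\Sigma_{\mathcal I\mathcal J}^{-1}\Sigma_{\mathcal It}.$$

Keep the first $2k$ samples $X^\circ$ and their inner products with all samples. Run steps 1–3 on the remaining samples, whose blocks in (1) we denote by $\Omega'$ and $D'$. At the end, $\Sigma$ is known.

Split a leading unit eigenvector as $v=(v^\circ,v')$. Since $\Omega\succeq0$, the vector $(\lambda I-D')v'=(\Omega v)'$ lies in the range of $\Omega'$. It therefore equals $Vy$ for some $y$ with $\|y\|\le\lambda$. With $z=X^\circ v^\circ+\sum_j\psi_j(\lambda)Y_jy$, the proof of Theorem 1 applies unchanged. Thus, in exact arithmetic, $2k$ additional vectors replace the knowledge of the shifts.

## V. Limits of the Shift Structure

### A. Failure of Ordinary SVD Updating

Retaining more singular vectors is no substitute for Algorithm 1. The following example places the known failure mechanism of [4] inside (1).

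Let $k=1$ and $a<b$, and fix an integer $j>(1-a)/(b-a)$. With all the vectors $e_i$ and $e'_i$ orthonormal, present

$$\sqrt b\,e_i\quad(1\le i\le n-j),\qquad\text{then}\qquad \sqrt{(1-a)/j}\;e_0+\sqrt a\,e'_i\quad(1\le i\le j).$$

The input is admissible and has leading eigenvalue $1$. Run single-sample SVD updating with rank $n-j$. Each of the last $j$ samples is orthogonal to the retained vectors and shorter than them, so it is discarded. The true PC lies in the span of these samples. The error is therefore $1$, although all but a constant number of directions are retained.

### B. A Converse to the Low-Rank-Plus-Shift Condition

The low-rank-plus-shift structure is a property of the spectrum alone, whereas (1) is not. One may ask whether some other spectrum allows high accuracy with few vectors.

*Theorem 4:* Fix $\lambda_1\ge\dots\ge\lambda_n>0$ with $\lambda_k>\lambda_{k+1}$, and let $d\ge2n$. Put

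$$r=\#\{i:\lambda_i>\lambda_n\},\qquad\gamma=\sqrt{\lambda_n(\lambda_r-\lambda_n)}\big/\lambda_1.$$

Suppose that a one-pass algorithm, receiving only the samples, has error at most $\varepsilon\le\gamma$ with probability at least $1-1/(2n)$ whenever $\Sigma$ has this spectrum. Then it uses at least

$$(r-1)(d-2n)\log_2(\gamma/\varepsilon)-1$$

bits.

*Proof:* Assume that $r\ge2$. Fix $n$ orthonormal vectors $e_2,\dots,e_r,e'_1,\dots,e'_{n-r+1}$. Let $\Pi$ project onto their orthogonal complement, and draw a uniform orthonormal family $w_2,\dots,w_r$ in that complement. First present

$$x_i=\sqrt{\lambda_i-\lambda_n}\,e_i+\sqrt{\lambda_n}\,w_i\qquad(2\le i\le r).$$

For a chosen index $i$, continue with

$$\sqrt{\lambda_1-\lambda_i}\,e_i+\sqrt{\lambda_n}\,e'_1,\qquad\sqrt{\lambda_i}\,e'_2,\qquad\sqrt{\lambda_n}\,e'_j\quad(3\le j\le n-r+1).$$

Only $x_i$ and the first appended sample can have a nonzero inner product. Their Gram matrix has eigenvalues $\lambda_1$ and $\lambda_n$. Hence $\Sigma$ has the prescribed spectrum. Computing the leading PC of this pair gives

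$$\Pi Pe_i=\frac{\sqrt{\lambda_n(\lambda_i-\lambda_n)}}{\lambda_1}\,w_i.$$

A successful run thus determines $w_i$ to within $\varepsilon/\gamma$. All $r-1$ continuations succeed with probability at least $1/2$. Fix a seed as before, and apply the lemma with $C=I$, $w=r-1$, and $d'=d-n$. ∎

The number $r$ is the least rank for which $\Sigma$ has the low-rank-plus-shift structure, and SVD updating with rank $r$ is exact [2]. For $d\gg n$ and high accuracy, every algorithm that relies on the spectrum alone must therefore store the equivalent of about $r-1$ vectors, even if only one PC is wanted.

Theorem 4 also shows that some assumption is needed in Remark 2. Take $k=1$ and the spectrum $(1,b,\dots,b,a)$ with $a<b$. The inputs in the proof are admissible, with shifts in $\{a,b\}$. If the shifts are withheld and $d\ge3n$, the constant accuracy $\frac12\sqrt{a(b-a)}$ requires $\Omega(nd)$ bits. If they are supplied, two stored vectors and $O(n)$ numbers give the exact answer.

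## VI. Conclusion

The shift in the low-rank-plus-shift structure may vary from sample to sample, provided that it is known or identifiable and lies below the leading eigenvalues. With $q$ distinct shifts, $qk$ stored vectors reproduce batch-mode PCA. For intervals of shifts and eigenvalues, the optimal subspace algorithm stores about $(k/h)\ln(1/\varepsilon)$ vectors. In the high-accuracy regime of Corollary 2, a rounded version of the proposed algorithm uses asymptotically the fewest bits of any one-pass algorithm that fails with probability at most $1/(2n)$.

The analysis is theoretical, and no experiments are reported. Theorem 2 allows only polynomially small departures from (1), and we do not claim that this tolerance is the best possible.

## Appendix

We prove Theorem 2 under the relaxed assumption $\|\Sigma-\Omega-D\|\le\eta$. Put $T=\Sigma-D$. Then $\|T\|\le1$ and $\|\Omega\|\le2$.

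*Rounding:* Each update is computed exactly from the stored state and the current pair $(x_t,s_t)$. We then round $V$, $\Lambda$, $B$, and the newly recorded shift to within $\eta$, keeping $\Lambda$ symmetric. We round $Y_j$ to within

$$\eta_j=\frac{\tau}{mnp_j}\le\frac1n.$$

Let $\hat D$ contain the rounded shifts. In step 5, each eigenvalue is replaced by a nearest point of $F$.

Using the matrices $G_t$ actually computed, define $V_t^*=(V_{t-1}^*\oplus1)G_t$. This matrix has orthonormal columns. Multiplication by $G_t$ does not enlarge errors, so at time $t$,

$$\|V-V_t^*\|\le t\eta,\qquad\|B-X_tV_t^*\|\le t\eta,\qquad\|Y_j-X_t\varphi_j(D_t)V_t^*\|\le t\eta_j. \tag{11}$$

Let $W_t=V_{t-1}^*\oplus1$, and let $T_t$ be the leading $t\times t$ block of $T$. At step $t$, the border of $N_t$ contributes an error of at most $(t-1)\eta$, and rounding $\Lambda$ contributes at most $\eta$. By induction,

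$$\|N_t-W_t^{\mathrm T}T_tW_t\|\le n^2\eta,\qquad\|\Lambda-V_t^{*\mathrm T}T_tV_t^*\|\le n^2\eta. \tag{12}$$

*Memory:* By (11) and (12), every matrix to be rounded has norm at most $2$. A ball of radius $2$ in a normed space of dimension $w$ has a $\delta$-net with at most $(1+4/\delta)^w$ points. Rounding to such nets, the matrices $Y_j$ together need at most

$$kd\sum_{j\le m}\log_2\frac5{\eta_j}=kd\big[H(\tau)+m\log_2(5mn)\big]$$

bits. The rest of the state has dimension at most $4kd$ and needs at most $4kd\log_2(5/\eta)$ bits. Rounding the total up to an integer gives the stated bound.

*Error of the Gram Matrix:* Let $t>k$. The matrix $W_t^{\mathrm T}\Omega_tW_t$ is positive semidefinite and singular, and by (12) it is within $2n^2\eta$ of $N_t$. Hence the unit eigenvector $f_t$ discarded in step 2 satisfies

$$(W_tf_t)^{\mathrm T}\Omega_t(W_tf_t)\le4n^2\eta.$$

Write $V^*=V_n^*$ and $Q=V^*V^{*\mathrm T}$. The vectors $W_tf_t$, padded with zeros, form an orthonormal basis of the range of $I-Q$. Therefore

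$$\operatorname{tr}\big((I-Q)\Omega\big)\le4n^3\eta,\qquad\|\Omega-Q\Omega Q\|\le2\|(I-Q)\Omega\|\le2\sqrt{8n^3\eta}.$$

Combining this with (11) and (12), the matrix $\hat\Sigma=V\Lambda V^{\mathrm T}+\hat D$ satisfies

$$\|\hat\Sigma-\Sigma\|\le6\sqrt{n^3\eta}+10n^2\eta\le16\sqrt{n^3\eta}=\frac{g\tau}2=:\xi.$$

*Error of the PCs:* Let $(\hat\lambda_i,\hat v_i)$ be the leading eigenpairs of $\hat\Sigma$, and let $\lambda_i'$ be a nearest point of $F$ to $\hat\lambda_i$. Then $|\lambda_i'-\hat\lambda_i|\le\xi$. The vector $y_i=\Lambda V^{\mathrm T}\hat v_i$ satisfies

$$\|y_i\|\le(1+n^2\eta)(1+n\eta)\le2,\qquad(\hat\lambda_iI-\hat D)\hat v_i=Vy_i.$$

It follows that

$$\|(\lambda_i'I-D)\hat v_i-V^*y_i\|\le\xi+\eta+2n\eta\le2\xi.$$

By (2) and (11),

$$\|X\hat v_i-z_i\|\le\frac{2\xi}g+2p_{m+1}+2\sum_{j\le m}p_jn\eta_j\le5\tau.$$

Let $\hat V=[\hat v_1,\dots,\hat v_k]$, and let $V_\Sigma$ contain the $k$ leading eigenvectors of $\Sigma$. The corresponding eigenvalues of $\Sigma$ are at least $b+g$, while the last $n-k$ eigenvalues of $\hat\Sigma$ are at most $b+\eta+\xi$. The $\sin\Theta$ theorem [20] bounds the angle by the perturbation divided by this separation:

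$$\|(I-\hat V\hat V^{\mathrm T})V_\Sigma\|\le\frac{\xi}{g-\eta-\xi}\le\tau.$$

Hence $\|(I-\hat P)XV_\Sigma\|\le5\sqrt k\,\tau+\tau\le6\sqrt k\,\tau$. The columns of $XV_\Sigma$ are orthogonal and have length at least $\sqrt g$. We conclude that

$$\|\hat P-P\|\le6\tau\sqrt{k/g}=\varepsilon.\qquad∎$$
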